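\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{The Limits of Lookahead in Multiple-Processor Multitask Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how much knowledge of future arrivals can improve on Modified SRPT. That algorithm is $O(\log\alpha+\beta)$-competitive for total response time on $N$ machines when job sizes lie in $[1,\alpha]$, non-preemptive tasks have length at most $\beta$, and each job uses one machine at a time. We show that no finite lookahead gains more than a constant factor. For every $N\ge2$ and every $\tau$, however large compared with $\alpha$, every randomized algorithm that sees $\tau$ time units ahead has competitive ratio $\Omega(\log\alpha+\beta)$, with an absolute constant. On one machine the tight bound is $\Theta(1+\beta)$.

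We then reveal the entire job sequence and hide only the time at which it stops. Suppose that the optimal costs of the possible prefixes are within a factor $R$ of each other. For fixed $N\ge2$ and for $\beta\ge2$, with an additive constant allowed and running time unrestricted, the best competitive ratio is
\[
\Theta\Big(\min\Big\{R,\ \log\alpha+\min\big\{\beta,\sqrt{\beta(1+\log_\beta R)}\big\}\Big\}\Big).
\]
On one machine the same formula holds without the term $\log\alpha$.
\end{abstract}

\section{Introduction}
Total response time, or flow time, is the standard measure of the delay that a scheduler causes. It becomes hard to control online once there is a second machine or some work cannot be interrupted. Li and Shroff~\cite{LS} placed both obstacles in one model, in which a job is a collection of preemptive and non-preemptive tasks. Their Modified SRPT algorithm (M-SRPT) has competitive ratio $O(\log\alpha+\beta)$. Here $\alpha$ is the largest job size and $\beta$ is the length of the longest non-preemptive task, both in units of the smallest job.

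Every commitment in this model is short-lived. A task blocks its machine for at most $\beta$ time units, and a whole job needs at most $\alpha$. A system with reservations or recurring workloads may know its arrivals for much longer than that, so one might expect it to escape both terms. This raises the question: \emph{how much of the future must a scheduler know in order to beat the ratio $O(\log\alpha+\beta)$?}

\paragraph{Related Work.}
For preemptive single-task jobs on two or more machines, Leonardi and Raz~\cite{LR} proved that the optimal ratio is $\Theta(\log\alpha)$, even with randomization. For multitask jobs, Li~\cite{Li} later sharpened the constants of~\cite{LS}. Both multitask papers take their lower bounds in $\beta$ from Bunde~\cite{Bunde}. These are $\Omega(\beta)$ for a constant number of machines and $\Omega(\beta^{1-\varepsilon})$ for work-conserving algorithms. In terms of the number $n$ of non-preemptive jobs, Epstein and van Stee~\cite{ES} gave a randomized lower bound of $\Omega(\sqrt n)$ on one machine. Geng et al.~\cite{GSYZ} showed that $\Theta(\sqrt{n/N})$ is the optimal randomized ratio when $n$ is known. All these bounds concern algorithms that see a job only at its release.

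The value of lookahead depends on the problem. Finite lookahead does not improve the competitive ratio of server problems, because requests can be repeated for free~\cite{BB}. In contrast, future information keeps the heavy-traffic delay bounded in the admission control problem of Spencer, Sudan and Xu~\cite{SSX}. Closer to our question, Christou et al.~\cite{Christou} proved limits on finite lookahead for flow time in online batching. We know of no earlier tight bounds in $\alpha$ and $\beta$ for lookahead much longer than the jobs.

\paragraph{Contributions.}
We answer the question for two kinds of future information.
\begin{itemize}
\item \emph{Finite lookahead does not help} (Theorem~\ref{thm:look}). For every lookahead $\tau$, randomized algorithms have ratio $\Omega(\log\alpha+\beta)$ when $N\ge2$ and $\Omega(1+\beta)$ when $N=1$. The constants do not depend on $N$ or $\tau$, and the bounds are tight when each job uses one machine at a time. Already at $\tau=0$, this removes the restrictions to constant $N$ and to work-conserving algorithms from the lower bounds in~\cite{LS,Li}. Our instances have one task per job, so they also cover classical preemptive and non-preemptive flow time.
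\item \emph{A complete forecast helps by an amount that we determine} (Theorem~\ref{thm:fore}). Suppose that only the stopping time is unknown, and that it leaves the optimal cost uncertain by a factor $R$. For fixed $N$, and allowing an additive constant, we give matching bounds for all $\alpha$, $\beta$ and $R$. On one machine the ratio grows linearly in $R$ up to $\sqrt\beta$. It then stays at $\Theta(\sqrt\beta)$ while $R$ is polynomial in $\beta$, and reaches $\Theta(\beta)$ only at $R=\beta^{\Omega(\beta)}$. The algorithm is deterministic, but it uses optimal offline schedules and we do not bound its running time.
\end{itemize}

Section~\ref{sec:model} defines the models and Section~\ref{sec:chal} explains the difficulties. Section~\ref{sec:look} treats lookahead, Section~\ref{sec:fore} treats forecasts, and Section~\ref{sec:con} concludes. Three supporting lemmas are proved in the appendix.

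\section{Model and preliminaries}\label{sec:model}
\paragraph{Scheduling Model.}
There are $N$ identical machines of unit speed. Job $j$ is released at time $r_j\ge0$ and consists of finitely many tasks, whose lengths add up to its size $p_j$. A task occupies one machine at a time. A preemptive task can be interrupted and resumed on any machine, while a non-preemptive task runs on one machine from start to finish. The job completes at the time $C_j$ when its last task does. The cost of a schedule is $F=\sum_j(C_j-r_j)$, and $\OPT$ is the least possible cost. We assume that $1\le p_j\le\alpha$ and that non-preemptive tasks have length at most $\beta$, where $\alpha\ge2$ and $0\le\beta\le\alpha$.

Jobs are \emph{serial} if each may use only one machine at a time, and \emph{parallel} if tasks of one job may run simultaneously. The total work $P=\sum_jp_j$ satisfies
\begin{equation}\label{eq:P}
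P\le\OPT\ \text{ for serial jobs},\qquad P\le N\cdot\OPT\ \text{ for parallel jobs}.
\end{equation}
The analyses in~\cite{LS,Li} use the first inequality, so we quote them only for serial jobs. Our lower bounds use single-task jobs and hold under both conventions.

\paragraph{Information Models.}
Let $\tau\ge0$. We take it to be an integer, since rounding up only helps the algorithm.

\begin{definition}[Lookahead]
An algorithm with lookahead $\tau$ knows at time $t$ all jobs with $r_j\le t+\tau$.
\end{definition}

\begin{definition}[Forecast]
A forecast is a finite job sequence $\sigma$ together with a finite set $\mathcal T$ of stopping times. Let $\sigma_T$ consist of the jobs released before $T$, and assume that it is nonempty for $T\in\mathcal T$. Write $\OPT(T)$ and $P(T)$ for its optimal cost and total work. The \emph{spread} of the forecast is $\max_{T\in\mathcal T}\OPT(T)/\min_{T\in\mathcal T}\OPT(T)$. The actual input is $\sigma_T$ for some $T\in\mathcal T$. An algorithm with \emph{notice} $\tau$ receives $(\sigma,\mathcal T)$ in advance and learns $T$ at time $T-\tau$.
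\end{definition}

An algorithm with a forecast and notice $\tau$ can simulate any algorithm with lookahead $\tau$. Lower bounds for forecasts therefore apply to lookahead.

\begin{definition}[Competitive ratio]
An algorithm is $c$-competitive if $\E[F]\le c\cdot\OPT+c_0$ on every input, where the input is fixed independently of the algorithm's random choices. The constant $c_0$ may depend on $N,\alpha,\beta,\tau$ and on the bound $R$ on the spread, but not on the input or the forecast.
\end{definition}

\subsection{Notations}
Logarithms have base $2$ unless another base is shown. The symbols $O,\Omega,\Theta$ hide absolute constants, and $O_N,\Omega_N,\Theta_N$ hide constants that depend only on $N$. Table~\ref{tab} defines further notation.

\begin{table}[h]
\centering
\begin{tabular}{rl}
\toprule
$n_S(t)$ & number of jobs alive ($r_j\le t<C_j$) under schedule $S$\\
$H_S(T)$ & cost incurred up to time $T$, that is, $\int_0^Tn_S(t)\,dt$\\
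$h$ & $\lfloor N/2\rfloor$\\
$\lambda$ & $\log\alpha$ if $N\ge2$, and $1$ if $N=1$\\
$\Psi$ & $\min\{\beta,\sqrt{\beta(1+\log_\beta R)}\}$ if $\beta\ge2$, and $1$ if $\beta<2$\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

Schedules consist of finitely many constant pieces, each closed on the left. A job is \emph{pending} at $t$ if $r_j<t<C_j$. Let $W_y(t)$ be the remaining work of the pending jobs of size at most $y$. A job of size $p$ has remaining work at most $p$, so for any set $Y$ of powers of two,
\begin{equation}\label{eq:count}
\sum_{y\in Y}W_y(t)/y\le 2n_S(t).
\end{equation}

A \emph{unit job} is a single task of length $1$. Our offline schedules never interrupt unit jobs, and our lower bounds allow the algorithm to do so. A \emph{stream} on $[a,b)$, with $a,b$ integers, releases $N$ unit jobs at each of the times $a,\dots,b-1$. It supplies work at least as fast as the machines can process it, so $W_y(t)\ge W_y(a)$ for all $t\in[a,b]$ and $y\ge1$. Preserving a backlog with a stream is a standard device~\cite{LR,MPT}.

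\section{Challenges with future information}\label{sec:chal}
The usual lower bounds punish a decision with jobs that arrive within $O(\alpha)$ time of it. When $\tau\gg\alpha$, the algorithm sees those jobs coming. We cannot rescale time, because $\tau$ is measured in units of the smallest job. Padding the input with empty time also fails, because it erases the backlog.

We therefore need consequences that last much longer than any job, and we use two. First, a machine that runs equal non-preemptive jobs back to back keeps its starting times modulo their length. It cannot change this offset without idling or finding other work. Second, at full load, idle capacity is never recovered. An algorithm that idles to protect short jobs is left with long jobs for the rest of the input.

The second effect is also the obstacle to using a forecast. Each switch from the optimal schedule of one prefix to that of another strands some jobs, and these accumulate. Our algorithm switches rarely, and only at times when few jobs are stranded.

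\section{Lookahead and Competitive Ratio Analysis}\label{sec:look}
\begin{theorem}\label{thm:look}
For all $N\ge1$, $\alpha\ge2$, $0\le\beta\le\alpha$ and $\tau\ge0$, every randomized algorithm with lookahead $\tau$ has competitive ratio $\Omega(\lambda+\beta)$. For serial jobs, a deterministic algorithm without lookahead achieves $O(\lambda+\beta)$.
\end{theorem}

We give three constructions. The last two work even against a forecast and will be used again in Section~\ref{sec:fore}.

\subsection{Non-preemptive tasks on two or more machines}
As in~\cite{GSYZ}, we repeat a random gadget in which long jobs either block short ones or pile up. In our gadget the decision and the event that punishes it can be arbitrarily far apart.

\begin{proposition}\label{prop:beta}
If $N\ge2$ and $\beta\ge2$, every randomized algorithm with lookahead $\tau$ has competitive ratio at least $\beta/468$.
\end{proposition}

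\begin{proof}
Let $B\ge\beta/2$ be the largest even integer not exceeding $\beta$. A \emph{long job} is one non-preemptive task of length $B$. Let $D$ be a multiple of $B$ with $D\ge B^2$ and $D>2(\tau+B)$.

Draw independent fair bits $\xi_1,\dots,\xi_B$, and set $a_1=0$ and $a_{i+1}=a_i+2D+\xi_iB/2$. Release $h$ \emph{spare} long jobs at time $0$. Round $i$ occupies $[a_i,a_{i+1})$ and contains
\begin{itemize}
\item a stream on $[a_i,a_i+D)$;
\item a batch of $N$ long jobs at each time $a_i+D+kB$, for $0\le k<D/B$;
\item if $\xi_i=1$, another $h$ spare long jobs at time $a_i+2D$.
\end{itemize}
A final stream of length $BD$ starts at $a_{B+1}$.

\medskip\noindent\textbf{Offline cost.}
The offline schedule enters each round with $h$ spare jobs and nothing else. If $\xi_i=0$, it runs every job of the round at its release. If $\xi_i=1$, it starts its spare jobs on $h$ machines at time $a_i+D-B/2$. This displaces $hB/2$ unit jobs, which $h$ other machines run during $[a_i+D,a_i+D+B/2)$. Every batch then starts $B/2$ late, and the last batch ends at $a_{i+1}$. The last spare jobs run after the final stream.

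This schedule lasts at most $4BD$. Apart from displaced jobs it has at most $3N$ jobs alive, and the displaced jobs cost at most $hB^2/2\le ND$ per round. Hence $\OPT\le13NBD$.

\medskip\noindent\textbf{Online cost.}
Fix the random choices of the algorithm and a round $i$. Put $u=a_i+3D/2$ and $e=a_{i+1}$. For machine $l$, define the following.
\begin{itemize}
\item $f_l$ is the completion time of the long job that it runs at time $u$, or $u$ if there is none.
\item $y_l$ is the time in $[f_l,e)$ during which it does not run a long job.
\item $o_l$ is the remaining length at $e$ of a long job that it started before $e$, or $0$ if there is none.
\end{itemize}
Then $e+o_l-f_l-y_l$ is a multiple of $B$, so $y_l+o_l\ge\operatorname{dist}(e-f_l,B\mathbb Z)$. Since $u+\tau<a_i+2D$, the time $f_l$ is determined by $\xi_1,\dots,\xi_{i-1}$. The two possible values of $e$ differ by $B/2$, so the two possible distances add up to $B/2$. Therefore $\E[y_l+o_l]\ge B/4$.

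Let $I_i$ be the total idle time of the machines in round $i$, let $z_i=W_1(u)$, and let $z_i'=\sum_lo_l$. No unit job is released in $[a_i+D,e)$, so $\sum_ly_l\le I_i+z_i$. Thus
\begin{equation}\label{eq:round}
\E[I_i+z_i+z_i']\ge NB/4.
\end{equation}

At least $z_i$ unit jobs are alive throughout $[a_i+D,u)$. The stream starting at $e$ loses $z_i'$ capacity to long jobs, so at least $z_i'$ unit jobs are alive throughout $[e+B,e+D)$. Over all rounds these intervals are disjoint, and each has length at least $D/2$. Hence
\begin{equation}\label{eq:z}
2F\ge D\sum_i(z_i+z_i').
\end{equation}

Round $i$ releases $N(a_{i+1}-a_i)-\delta_i$ work, where $\delta_i=\xi_i(N-2h)B/2$. Since $N-2h\le N/3$, we have $\E[\delta_i]\le NB/12$. At least $\sum_i(I_i-\delta_i)$ work is pending throughout the final stream, and no job is larger than $B$. Hence
\begin{equation}\label{eq:I}
F\ge D\sum_i(I_i-\delta_i).
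\end{equation}
Adding \eqref{eq:z} and \eqref{eq:I} and applying \eqref{eq:round} gives $3\E[F]\ge NB^2D/6$. Letting $D\to\infty$ removes the additive constant, so the ratio is at least $B/234$.
\end{proof}

\subsection{Preemptive jobs}
The rounds below are the phases of Leonardi and Raz~\cite{LR}. We repeat each of them many times and fix the whole sequence in advance.

\begin{proposition}\label{prop:alpha}
Let $N\ge2$, and let $k\ge1$ be an integer with $4^k\le\alpha$. On forecasts of spread at most $4k$, with two stopping times and only preemptive jobs, every randomized algorithm with notice $\tau$ has competitive ratio $\Omega(k)$.
\end{proposition}

\begin{proof}
An \emph{$L$-round} has length $L$. It releases $h$ single-task jobs of size $L$ at its start, $N$ unit jobs at each of its first $L/2$ integer times, and $N-2h$ unit jobs at each of the other $L/2$. Its total work is $NL$.

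Let $D\ge k\tau$ be a multiple of $16^k$. The sequence begins with a stream of length $D$. For each \emph{scale} $L=2^{2k},2^{2k-1},\dots,2^{k+1}$ in turn, it then has $D/L^2$ consecutive $L$-rounds. These end at a time $t_0\le D+D/2^k$. A stream of length $kD+\tau$ follows. The stopping times are $T_1=t_0+\tau$ and $T_2=t_0+kD+\tau$.

\medskip\noindent\textbf{Offline cost.}
For $T_2$, run the jobs of size $L$ at release and the unit jobs in order on the other machines. Each round is then cleared by its end, with at most $NL$ jobs alive during it. A scale costs at most $ND$, so $\OPT(T_2)\le4kND$. Since $\OPT(T_1)\ge ND$, the spread is at most $4k$.

For $T_1$, run every unit job at release. This leaves $2h$ machines free in the second half of each round. Run a job of size $L$ in the second halves of its own round and of the next $L$-round. The $h$ such jobs from the last round of each scale are finished after $T_1$. At most $2kN$ jobs are alive during $[D,T_1)$, which has length at most $2D/k$. The cost after $T_1$ is at most $kh4^k\le ND$. Hence $\OPT(T_1)\le6ND$.

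\medskip\noindent\textbf{Online cost.}
Let $S$ be the algorithm's schedule when $T=T_2$. With the same random choices, its schedule for $T_1$ agrees with $S$ before $t_0$. Call a scale $L$ \emph{late} if $W_L\ge hL/4$ at the end of some $L$-round, and let $Y$ be the set of late scales.

Suppose that $L$ is not late. In each $L$-round, the $h$ new jobs of size $L$ receive more than $3hL/4$ processing, so they receive more than $hL/4$ in the first half. Thus $W_1>hL/4$ at the midpoint. This work drains at rate at most $N$, so the second half costs at least $(hL/4)^2/(2N)\ge NL^2/288$. Summing over rounds gives
\[
H_S(t_0)\ge(k-|Y|)ND/288.
\]

Suppose that $L$ is late. All later rounds release work equal to their capacity, in jobs of size at most $L$. Hence $W_L\ge hL/4$ throughout the last stream. By \eqref{eq:count}, at least $|Y|h/8$ jobs are alive there, so $S$ costs at least $|Y|kND/24$.

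If $\E|Y|\le k/2$, the expected cost for $T_1$ is $\Omega(kND)$. Otherwise the expected cost for $T_2$ is $\Omega(k^2ND)$. Letting $D\to\infty$ proves the claim.
\end{proof}

\subsection{Non-preemptive tasks in a known sequence}
The next construction also works on one machine. Its stages grow so quickly that each dominates the cost of all earlier ones, an escalation similar in spirit to that of Bansal and Chan~\cite{BC}.

\begin{proposition}\label{prop:stage}
Let $g,K,m$ be positive integers with $g$ even and $gK\le\beta$. On forecasts of spread at most $5g^m$, every randomized algorithm with notice $\tau$ has competitive ratio $\Omega(\min\{g,mK\}/N)$.
\end{proposition}

\begin{proof}
Put $B=gK$, and let a long job again be one non-preemptive task of length $B$. A \emph{gap} has length $B/2$ and releases $N-1$ unit jobs at each of its integer times. A \emph{block} of length $2d$ consists of a gap, a stream of length $d-B/2$, a second gap, and a second such stream. One long job is released at its start, so its total work is $2dN$.

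Let $D$ be a sufficiently large multiple of $2K$. The sequence begins with a stream of length $KD$. For $i=1,\dots,m$, stage $i$ then consists of $K$ equal blocks of total length $D_i=g^{i-1}D$, and ends at time $t_i$. A final stream of length $BD_m+\tau$ follows. Put $t_{m+1}=t_m+BD_m$. The stopping times are $T_i=t_i+\tau$ for $1\le i\le m+1$.

\medskip\noindent\textbf{Offline cost.}
Let each of the machines $2,\dots,N$ run one unit job at release in every time unit. Machine $1$ can treat a block \emph{eagerly}: it runs the long job at once and then its unit jobs in order. This clears the block by its end, with at most $N+B$ jobs alive. It can also treat the block \emph{lazily}: it runs its unit jobs at release and postpones the long job until the input stops.

For $T_i$ with $i\le m$, be eager before stage $i$ and lazy from then on. The cost after $t_i$ is bounded independently of $D$, and $\sum_{l<i}D_l\le2D_i/g$. The cost before $t_i$ is at most
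\[
NKD+(N+B)\cdot 2D_i/g+(N+K)D_i\le6NKD_i.
\]
Hence $\OPT(T_i)\le7NKD_i$. Being eager throughout gives $\OPT(T_{m+1})\le5NBD_m$. Since $\OPT(T_1)\ge NKD$, the spread is at most $5g^m$.

\medskip\noindent\textbf{Online cost.}
Consider the algorithm's schedule for $T_{m+1}$. Before $t_i$ it agrees with the schedule for $T_i$. Call a block \emph{wasteful} if the machines idle for at least $B/4$ in total during it. We claim that a block of length $2d$ that is not wasteful costs at least $Bd/16$.

Call a slot $[t-1,t)$ of a stream \emph{clean} if $W_1(t)<B/8$ and no long job is partly processed at $t$. Suppose that both streams of the block have clean slots, ending at times $t<t'$. The unit jobs released in $[t,t')$ have total work $N(t'-t)-B/2$. So the capacity of $[t,t')$ not spent on unit jobs lies between $3B/8$ and $5B/8$. The part spent on long jobs is a multiple of $B$, hence zero. The block is then wasteful, a contradiction.

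One of the streams therefore has no clean slot. Over the entire schedule, a long job is partly processed at no more than $mKB$ integer times. Thus at least $d-B/2-mKB\ge d/2$ slots have $B/8$ or more jobs alive throughout. This proves the claim.

If some stage $i$ has at most $K/2$ wasteful blocks in expectation, the expected cost for $T_i$ is at least $BD_i/64$. Otherwise the expected idle time before $t_m$ is at least $mKB/8$. Exactly $Nt_m$ work is released before $t_m$, so the idle time equals the work pending at $t_m$. The final stream then costs at least $(mK/8)BD_m$ in expectation. Compare these with the offline costs and let $D\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:look}}
Every competitive ratio is at least $1$, which accounts for the term $\lambda$ when $N=1$ or $\alpha<4$, and for the term $\beta$ when $\beta<2$. For $N\ge2$, apply Proposition~\ref{prop:beta}, and apply Proposition~\ref{prop:alpha} with $k=\lfloor\frac12\log\alpha\rfloor$. For $N=1$, apply Proposition~\ref{prop:stage} with $K=1$ and $g=m=2\lfloor\beta/2\rfloor$. The upper bound for $N\ge2$ is that of~\cite{LS}. For all $N$ it also follows from Corollary~\ref{cor:online} below and \eqref{eq:P}. \qed

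\medskip
If no additive constant is allowed, the smallest admissible $D$ suffices in Propositions~\ref{prop:beta} and~\ref{prop:alpha}. For $N\ge2$, the number of jobs needed is then polynomial in $N$, $\alpha$ and $\tau$.

\section{Optimal Competitive Ratio with a Forecast}\label{sec:fore}
\begin{theorem}\label{thm:fore}
Let $N\ge1$, $\alpha\ge2$, $0\le\beta\le\alpha$ and $R\ge1$, and let jobs be serial or parallel. On forecasts of spread at most $R$, the optimal competitive ratio is
\[
\Theta_N\big(\min\{R,\ \lambda+\Psi\}\big).
\]
The lower bound holds for randomized algorithms with any notice $\tau$. The upper bound is achieved, with an additive constant, by a deterministic algorithm with notice $0$.
\end{theorem}

\subsection{Competitive ratio lower bound}
It suffices to prove the bounds $\Omega(\min\{R,\lambda\})$ and $\Omega_N(\min\{R,\Psi\})$. The first follows from Proposition~\ref{prop:alpha} with $k=\lfloor\min\{\frac12\log\alpha,R/4\}\rfloor$, and is trivial if $k=0$ or $N=1$. For the second we may assume $\beta\ge16$ and $R\ge20$. Apply Proposition~\ref{prop:stage} as follows.
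\begin{itemize}
\item If $R<\beta^2$, then $\Psi\le\sqrt{3\beta}$. Take $m=1$, and let $g=K$ be the largest even integer not exceeding $\min\{\sqrt\beta,R/5\}$.
\item If $R\ge\beta^2$, take $m=\lfloor\min\{\beta,\log_\beta R-1\}\rfloor$ and $K=\lfloor\sqrt{\beta/m}\rfloor$. Let $g$ be the largest even integer not exceeding $\sqrt{\beta m}$. Then $gK\le\beta$ and $5g^m\le5\beta^m\le R$, while $\min\{g,mK\}\ge\frac12\sqrt{\beta m}=\Omega(\Psi)$.
\end{itemize}

\subsection{Bounds on the number of alive jobs}
Our algorithm alternates between optimal offline schedules and a greedy rule. On one machine the greedy rule is M-SRPT: unless a non-preemptive task is in progress, serve a job with the least remaining work.

\begin{lemma}\label{lem:one}
On one machine, $n_{\text{\rm M-SRPT}}(t)\le n_S(t)+\beta+1$ for every schedule $S$ of the same jobs and every time $t$.
\end{lemma}

The proof is in Appendix~\ref{app:one}. On several machines we need a rule that leaves few jobs at certain prescribed times. Let $A_y(s,t)$ be the total size of the jobs of size at most $y$ released in $[s,t)$. We are given at most $m$ positive times, called \emph{marks}, such that
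\begin{equation}\label{eq:mark}
A_\alpha(s,e)\le N(e-s)\qquad\text{for every mark $e$ and every $s\le e$.}
\end{equation}
Fix a power of two $x\ge1$, and call a job \emph{small} if its size is at most $x$. For a mark $e$, let $e'$ be the previous mark, or $0$ if there is none. Let $e^-$ be the earliest $s\in[e',e]$ with
\[
N(e-s)-A_x(s,e)\le N\beta.
\]
This time exists because the left side is lower semicontinuous in $s$ and vanishes at $e$. We call $[e^-,e)$ a \emph{closing period}.

\begin{algo}[Class priority with marks]\label{alg}
The class of job $j$ is $\lceil\log p_j\rceil$. Priority goes to the lower class and then to the earlier release, with ties broken in a fixed order.
\begin{enumerate}
\item Non-preemptive tasks in progress keep their machines. The other machines serve the remaining eligible jobs of highest priority, one machine per job.
\item Only small jobs are eligible in a closing period. At other times all alive jobs are eligible.
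\item At each time $e^-$ and each mark $e$, all running tasks are interrupted, including non-preemptive ones. The rest of an interrupted non-preemptive task counts as a new non-preemptive task.
\end{enumerate}
\end{algo}

Step 3 treats at most $2mN$ jobs illegally, which we repair later. Put $\ell=\lceil\log\alpha\rceil$ and
\[
V_y(t)=\max_{0\le s\le t}\big(A_y(s,t)-N(t-s)\big),\qquad \nu(t)=\sum_{k=0}^{\ell}V_{2^k}(t)/2^k.
\]
Every schedule $S$ has $W_y(t)\ge V_y(t)$, so $\nu(t)\le2n_S(t)$ by \eqref{eq:count}. The first bound of the next lemma follows the class-by-class counting of~\cite{CKZ,LR,LS}. The closing periods give the second bound, in which the term $\beta$ is replaced by $x$.

\begin{lemma}\label{lem:marks}
Under Algorithm~\ref{alg}, the number of pending jobs is at most
\begin{align*}
2\nu(t)+{}&O\big(N(\log\alpha+\beta+m+m\beta/x)\big)&&\text{at every time $t$,}\\
&O\big(N(\log\alpha+x+m+m\beta/x)\big)&&\text{at every mark.}
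\end{align*}
\end{lemma}

\begin{proof}
Let $I$ be the total idle time of the machines in closing periods. Fix a power of two $y$ and a time $t$. Let $s\in[0,t]$ be least such that, at every moment of $[s,t)$, some job of size at most $y$ is alive but not running. Just before $s$ all alive jobs of size at most $y$ are running, so $W_y(s)\le Ny$.

During $[s,t)$, a larger job runs only to finish a non-preemptive task begun before $s$. Let $Z\le N\beta$ be the amount of this processing. A machine can idle in $[s,t)$ only in a closing period, and only if $y>x$. Therefore
\begin{equation}\label{eq:W}
W_y(t)\le Ny+A_y(s,t)-N(t-s)+Z+I\cdot\mathbf 1[y>x].
\end{equation}

We first show that $W_x(e)\le Nx$ at every mark $e$. Take $y=x$ and $t=e$ in \eqref{eq:W}. The case $s=e$ is immediate, so let $e_1\le e$ be the first mark after $s$.
\begin{itemize}
\item If $s\ge e_1^-$, then only small jobs are in progress at $s$. Hence $Z=0$, and \eqref{eq:mark} gives the claim.
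\item If $s<e_1^-$, then $A_x(s,e_1)-N(e_1-s)<-N\beta\le-Z$. Applying \eqref{eq:mark} to $[e_1,e)$ gives the claim.
\end{itemize}
The idle time in $[e^-,e)$ is thus at most $N(e-e^-)-A_x(e^-,e)+W_x(e)\le N(\beta+x)$. Hence $I\le mN(\beta+x)$.

At most $N$ jobs of a class are started but unfinished. Indeed, when the one of lowest priority first ran, all the others were alive and eligible, so they were running too. An unstarted job of class $k$ has more than $2^{k-1}$ work left. So class $k$ has at most $N+2W_{2^k}(t)/2^k$ pending jobs. By \eqref{eq:W}, the total over all classes is at most
\[
2\nu(t)+3N(\ell+1)+4N\beta+2I/x.
\]
At a mark, use $W_{2^k}\le Nx$ when $2^k\le x$, and use \eqref{eq:W} with \eqref{eq:mark} when $2^k>x$. The total is then at most $3N(\ell+1)+4Nx+2(N\beta+I)/x$.
\end{proof}

\begin{corollary}\label{cor:online}
Some deterministic algorithm without future information has $F\le4\,\OPT+O(\lambda+\beta)P$.
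\end{corollary}

\begin{proof}
For $N=1$, integrate Lemma~\ref{lem:one} over the busy time, which has length $P$. For $N\ge2$, use Algorithm~\ref{alg} without marks. All machines are busy for at most $P/N$ time, and there we apply Lemma~\ref{lem:marks}. At other times every alive job is running, which costs at most $P$ in total.
\end{proof}

\subsection{Two reductions}
A \emph{partial schedule} obeys all constraints but may leave jobs unfinished. The first reduction shows that it is enough to build one partial schedule whose cost $H_S(T)$ is small for every $T\in\mathcal T$. The second lets us charge postponed jobs to the total work instead of the elapsed time. Both are proved in Appendix~\ref{app:red}.

\begin{lemma}\label{lem:clear}
For every partial schedule $S$ of $\sigma$, there is an algorithm with notice $0$ whose cost on each $\sigma_T$ is at most $4H_S(T)+(N+3)\OPT(T)+6N\beta^2$.
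\end{lemma}

\begin{lemma}\label{lem:shelf}
Let $S$ be a partial schedule of $\sigma$, let $E$ be a set of jobs, and let $Q\ge0$. Suppose that for almost all $t<\max\mathcal T$, at most $b(t)$ jobs outside $E$ are alive and $n_S(t)\le b(t)+Q$. Then some partial schedule $S'$ satisfies
\[
H_{S'}(T)\le3\int_0^Tb(t)\,dt+2Q\,P(T)+O(N\alpha^2|E|^3)\qquad\text{for all }T\in\mathcal T.
\]
\end{lemma}

\subsection{Proof of optimality}
We now prove the upper bound of Theorem~\ref{thm:fore}. Following an optimal schedule for the longest prefix, and omitting the jobs that never arrive, is $R$-competitive. It remains to achieve $O_N(\lambda+\Psi)$. If $\beta<2$ or $\Psi=\beta$, Corollary~\ref{cor:online} and \eqref{eq:P} suffice. Otherwise put
\[
\mu=1+\log_\beta R,\qquad K=\beta/\Psi.
\]
Then $\Psi=\sqrt{\beta\mu}$, $1\le\mu\le\Psi\le\beta$, $K\ge1$ and $\mu K=\Psi$.

\paragraph{Reference schedules.}
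The function $\OPT(T)$ is nondecreasing. Group the stopping times by the value of $\lfloor\log\OPT(T)\rfloor$, and let $T_1<\dots<T_q$ be the largest members of the groups. Put $T_0=0$ and $F_i=\OPT(T_i)$, and let $S_i$ be optimal for $\sigma_{T_i}$. Then $\sum_{l\le i}F_l\le4F_i$. Every $T$ in group $i$ has $T\le T_i$ and $F_i\le2\,\OPT(T)$. By Lemma~\ref{lem:clear}, it suffices to find a partial schedule $S'$ with
\begin{equation}\label{eq:goal}
H_{S'}(T_i)\le O_N(\lambda+\Psi)F_i+c_0\qquad\text{for all }i,
\end{equation}
where $c_0$ depends only on $N,\alpha,\beta,R$.

For $t\in[T_{i-1},T_i)$, call $S_i$ the \emph{reference schedule} at $t$ and write $n^*(t)=n_{S_i}(t)$. A time is \emph{light} if $n^*(t)\le K$ and \emph{heavy} otherwise. We have
\begin{equation}\label{eq:heavy}
\int_0^{T_i}n^*(t)\,dt\le4F_i,\qquad \big|\{t<T_i: t\text{ is heavy}\}\big|\le4F_i/K.
\end{equation}

\paragraph{Planned intervals.}
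Merge the intervals $[T_{i-1},T_i)$ with the same value of $\lfloor2\log_\beta(F_i/F_1)\rfloor$ into one \emph{epoch}. There are $m\le2\mu$ epochs, and within an epoch the values $F_i$ differ by a factor of at most $\sqrt\beta$.

In each epoch that contains a light time, let $u$ be its first light time and let $v$ be the supremum of its light times. Call $[u,v)$ a \emph{planned interval}. We \emph{set aside} the jobs pending at $u$ in the reference schedule at $u$. We also set aside the jobs pending at $v$ in the reference schedule used just before $v$. In total at most $2mK\le4\Psi$ jobs are set aside, and the schedule $S$ that we now build never processes them.

During $[u,v)$, let $S$ copy the reference schedule used just before $v$, restricted to the jobs released in $[u,v)$ and not set aside. All these \emph{planned jobs} complete by $v$. The planned intervals that begin before $T_i$ use distinct schedules $S_l$, each with $F_l\le\sqrt\beta F_i$. So their planned jobs have total response time at most $4\sqrt\beta F_i\le4\Psi F_i$.

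\paragraph{Greedy intervals.}
Call the maximal intervals in the rest of $[0,T_q)$ \emph{greedy}. They contain only heavy times. A \emph{greedy job} is one released in a greedy interval and not set aside. Suppose that a greedy interval ends at the start $u$ of a planned interval. Then the reference schedule at $u$ processes all greedy jobs of that interval within it.

If $N=1$, let $S$ run M-SRPT on the greedy jobs of each greedy interval. It never idles while work is present, so it also finishes them before the next planned interval. By Lemma~\ref{lem:one}, at most $n^*(t)+\beta+1$ greedy jobs are alive at time $t$.

If $N\ge2$, delete the planned intervals from the time axis and join the greedy intervals together. Put a mark at the end of each greedy interval that was followed by a planned one. By the observation above, the greedy jobs satisfy \eqref{eq:mark}. Run Algorithm~\ref{alg} on them, with $x$ the power of two in $[\Psi,2\Psi)$.

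By \eqref{eq:mark}, the maximum defining $V_y(t)$ is attained within the current greedy interval. The reference schedule therefore has $W_y(t)\ge V_y(t)$, which gives $\nu(t)\le2n^*(t)$. Also $m+m\beta/x\le4\Psi$. Lemma~\ref{lem:marks} thus bounds the number of pending jobs by $4n^*(t)+O_N(\lambda+\beta)$ at all times, and by $O_N(\lambda+\Psi)$ at marks.

Set aside the at most $2mN\le4N\Psi$ jobs that Step 3 interrupts, and replace all their processing by idle time. No remaining non-preemptive task is interrupted or crosses a mark. Returning to the original time axis gives a legal schedule, which $S$ follows in the greedy intervals. Jobs pending at a mark wait until the next greedy interval.

\paragraph{Total cost.}
Let $E$ consist of the jobs set aside and the greedy jobs pending at some mark. Its size is bounded in terms of $N,\alpha,\beta,R$. In a planned interval, let $b(t)$ be the number of alive planned jobs. In a greedy interval, let it be the number of alive greedy jobs that are not set aside. Every other alive job is either set aside or was pending at the most recent mark. So Lemma~\ref{lem:shelf} applies with $Q=O_N(\lambda+\Psi)$. By \eqref{eq:heavy},
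\[
\int_0^{T_i}b(t)\,dt\le4\Psi F_i+16F_i+O_N(\lambda+\beta)\cdot\frac{4F_i}{K}=O_N(\lambda+\Psi)F_i.
\]
Since $P(T_i)\le NF_i$, Lemma~\ref{lem:shelf} gives \eqref{eq:goal}. This proves Theorem~\ref{thm:fore}. \qed

\section{Conclusion}\label{sec:con}
For serial jobs on any number $N\ge2$ of machines, the guarantee $O(\log\alpha+\beta)$ remains optimal among randomized algorithms with any finite lookahead. For fixed $N$, an unknown stopping time alone forces the same loss, and Theorem~\ref{thm:fore} shows how the loss shrinks with the uncertainty. We have not determined the dependence on $N$ in the forecast model. It is also open whether the single-machine case of Theorem~\ref{thm:look} can be proved with a number of jobs polynomial in $\beta$ and $\tau$.

\appendix
\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
We adapt the dominance argument for SRPT~\cite{Smith}. Under M-SRPT, let $\rho\le\beta$ be the remaining length of the non-preemptive task in progress, or $0$ if there is none. The \emph{uncommitted work} of a job is its remaining work outside that task. Let $L_k$ be $\rho$ plus the sum of the uncommitted work of the alive jobs, omitting the $k$ largest terms. Let $L_k^S$ be the sum of the remaining work of the alive jobs under $S$, again omitting the $k$ largest terms. We show that $L_k\le L_k^S+\beta$ at all times, for all $k\ge0$.

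An arrival of size $p$ adds $p$ to $L_0$ and replaces $L_k$ by $\min\{L_k+p,L_{k-1}\}$ for $k\ge1$. It changes $L_k^S$ by the same rule, so the inequalities are preserved. Between arrivals, $L_k^S$ decreases at rate at most $1$. If M-SRPT has at most $k$ alive jobs, then $L_k=\rho\le\beta$. If it has more, the job it selects can be taken to lie outside the $k$ largest. Starting a task then leaves $L_k$ unchanged, and $L_k$ decreases at rate $1$. This proves the inequalities.

Taking $k=n_S(t)$ gives $L_k\le\beta$. Every waiting job has remaining work at least $1$. This holds at its release, and by induction a job is displaced only by one whose remaining work is at least $1$ and no larger than its own. Hence at most $k+\beta+1$ jobs are alive. \qed

\section{Proofs of Lemmas~\ref{lem:clear} and~\ref{lem:shelf}}\label{app:red}
\begin{proof}[Proof of Lemma~\ref{lem:clear}]
Follow $S$ until $T$, and then let the running non-preemptive tasks finish. Let $C_j^*$ be the completion times of an optimal schedule for $\sigma_T$. For each job pending at $T$, put
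\[
d_j=\max\{T-r_j,\ C_j^*-T,\ \beta\}.
\]
From time $T+\beta$, take the unfinished jobs in nondecreasing order of $d_j$, and run each to completion on the first free machine.

The optimal schedule processes all jobs with $d_l\le d_j$ inside $[T-d_j,T+d_j]$, so their total size is at most $2Nd_j$. Job $j$ therefore completes by $T+\beta+2d_j+p_j\le T+3d_j+p_j$. For the same reason, at most $2N\beta$ jobs have $d_j=\beta$. Thus $\sum_jd_j\le H_S(T)+\OPT(T)+2N\beta^2$. The total cost is at most $H_S(T)+3\sum_jd_j+P(T)$, and \eqref{eq:P} gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shelf}]
If $E$ is empty, take $S'=S$. Otherwise cut time into windows of length $w=2\alpha|E|$. Call a window \emph{slack} if, under $S$, all machines are idle simultaneously for at least half of it.

Treat the slack windows in order. In each, consider the first moment when $S$ has all machines idle. From that moment, run to completion on one machine all unfinished jobs of $E$ released before the window, and delete their later processing. This takes at most $w/2$ time. Delay the rest of the window's schedule equally on all machines, and shorten its all-idle periods until the delay is gone. No non-preemptive task is cut, and the delay vanishes by the end of the window. Call the result $S'$. Work is inserted in at most $|E|$ windows.

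Each job of $E$ is now alive in at most two slack windows. In any other window, the jobs alive under $S'$ are also alive under $S$. The non-slack windows contained in $[0,T]$ have total length at most $2P(T)$, since $S$ processes at least $w/2$ work in each. Allowing for the window that contains $T$, the jobs of $E$ contribute at most $\int_0^Tb+2Q\,P(T)+3|E|w$ to $H_{S'}(T)$.

A job outside $E$ completes later only if it completes in a window with inserted work, and then by at most $w/2$. If its response time under $S$ is at least $w$, its contribution at most doubles. The other jobs completing in a given window are processed entirely within an interval of length $2w$, so there are at most $2Nw$ of them. The jobs outside $E$ therefore contribute at most $2\int_0^Tb+N|E|w^2$. Adding the two bounds proves the lemma.
\end{proof}

\end{document}
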